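\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Jac}{Jac}

\begin{document}

\title{Brunn--Minkowski and Fisher information inequalities\\ for orthogonal polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The squared norm of the monic orthogonal polynomial of degree $n$, as a functional of an arbitrary weight function with finite moments on the real line, is shown to satisfy the Pr\'ekopa--Leindler and Borell--Brascamp--Lieb inequalities with the optimal dimension $2n+1$. Sharp Cram\'er--Rao and Stam inequalities of the same dimension are proved for the location Fisher information of its Rakhmanov density, the Hermite weights being the only extremals of the latter. For weights that are log-concave relative to the Gaussian, every increment $a_{n+1}^2-a_n^2$ of the recurrence coefficients and every gap between consecutive zeros is found to be at most its Hermite value.
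\end{abstract}

\section{Introduction}

Let $\rho$ be a probability density on $\R^D$ with total variance $\sigma^2(\rho)$. Its Fisher information with respect to a location parameter and its Shannon entropy are
\begin{equation}\label{defI}
I(\rho)=4\int|\nabla\sqrt{\rho}\,|^2dx,\qquad S(\rho)=-\int\rho\ln\rho\,dx,
\end{equation}
where $I(\rho)=\infty$ unless $\sqrt\rho\in H^1(\R^D)$. In particular, a jump at the boundary of the support makes $I$ infinite. Much of the usefulness of these quantities comes from the following sharp inequalities.

\begin{enumerate}
\item Cram\'er--Rao inequality. One has $\sigma^2(\rho)I(\rho)\ge D^2$. This is Heisenberg's uncertainty relation for the wavefunction $\sqrt\rho$.

\item Stam inequality \cite{STA}. The entropy power $N(\rho)=(2\pi e)^{-1}e^{2S(\rho)/D}$ satisfies $N(\rho)I(\rho)\ge D$. This is a form of the logarithmic Sobolev inequality.

\item Pr\'ekopa--Leindler inequality \cite{GAR}. Let $0<\lambda<1$. If three nonnegative integrable functions satisfy
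\begin{equation}\label{PLhyp}
w((1-\lambda)s+\lambda t)\ge w_0(s)^{1-\lambda}w_1(t)^{\lambda}\quad\mbox{for all } s,t,
\end{equation}
then $\int w\ge(\int w_0)^{1-\lambda}(\int w_1)^\lambda$. Its dimensional form, due to Borell \cite{BOR} and to Brascamp and Lieb \cite{BL}, contains the Brunn--Minkowski inequality.

\item Comparison with the Gaussian. A density that is more log-concave than the Gaussian has a smaller variance \cite{BL}. It is even the image of the Gaussian under a contraction \cite{CAF}.
\end{enumerate}

By a \emph{weight} we shall mean a Borel function $w:\R\to[0,\infty)$ with positive integral and finite moments of all orders. Let $P_n$ be its monic orthogonal polynomial of degree $n$, and put
\begin{equation}\label{Rakh}
h_n(w)=\int P_n^2w\,dx,\qquad \rho_n(x)=\frac{P_n^2(x)w(x)}{h_n(w)},\qquad a_n^2=\frac{h_n(w)}{h_{n-1}(w)}.
\end{equation}
The numbers $a_n$ are the off-diagonal recurrence coefficients, and $\rho_n$ is the Rakhmanov density \cite{RAK}.

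The information theory of these densities has mostly been developed one family at a time. For the classical weights, $I(\rho_n)$ was found by S\'anchez-Ruiz and Dehesa \cite{SAN}. Its products with the variance and with the entropy power were studied in \cite{DSY,DGS1,DGS2}, where the general lower bounds at hand are those of items 1 and 2 with $D=1$. Dehesa, Olmos and Y\'a\~nez \cite{DOY} treated the Fisher information with respect to a parameter $\theta$ of the Jacobi and Laguerre weights, and Dominici \cite{DOM} added four more families. In the monic normalization, the main formula of \cite{DOY} reads
\begin{equation}\label{DOYf}
I_n(\theta)=2\sum_{k=0}^{n-1}\tilde A_k(\theta)^2+\frac{\partial^2}{\partial\theta^2}\ln h_n,
\end{equation}
where the $\tilde A_k$ are the expansion coefficients of the $\theta$-derivative of the orthonormal polynomial. Those authors proposed a Fisher estimation theory of Rakhmanov densities reaching beyond the Askey scheme. There closed formulas have to be replaced by inequalities, and the last term of Eq.~(\ref{DOYf}) suggests looking at the concavity properties of $\ln h_n$.

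The closest general results that we know concern all the degrees up to $n$ together. By Heine's formula, $h_0h_1\cdots h_n$ is an $(n+1)$-fold integral to which item 3 applies; this is the mechanism behind Ledoux's free Brunn--Minkowski inequality \cite{LED}. Similarly, Jaming and Powell \cite{JP} bound the sum of the dispersions of $n+1$ orthonormal functions by its Hermite value. Neither statement controls a single degree. In degree one, $h_1$ is a moment of inertia about the centroid, and Hadwiger \cite{HAD} proved Brunn--Minkowski inequalities for such moments of convex bodies.

Here we show that each of the four items has a counterpart for a single orthogonal polynomial, the degree $n$ playing the role of the dimension $2n+1$. Our main result (Theorem \ref{main}) is the Borell--Brascamp--Lieb inequality for $h_n$. In particular, for any three weights that satisfy Eq.~(\ref{PLhyp}),
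\[
h_n(w)\ge h_n(w_0)^{1-\lambda}h_n(w_1)^{\lambda}\quad\mbox{for every } n.
\]
Moreover, for every weight with $I(\rho_n)<\infty$ we obtain (Theorem \ref{stam})
\[
\sigma^2(\rho_n)\,I(\rho_n)\ge(2n+1)^2,\qquad N_n(w)\,I(\rho_n)\ge 2n+1,
\]
where $N_n$ is an entropy power built from $S(\rho_n)+\int\rho_n\ln P_n^2\,dx$. No symmetry or convexity of the weights is assumed in these statements.

The method is to move the zeros of two polynomials until their nodal intervals carry equal probabilities, and then to compare the intervals one by one. Cutting two objects in equal proportions is the idea of the Hadwiger--Ohmann proof of the Brunn--Minkowski inequality (see \cite{GAR}). Placing zeros so as to prescribe the size of a polynomial between them goes back at least to Davis \cite{DAV}. Our transport arguments follow the scheme of \cite{COR,CNV}, and divided differences of a monotone map are used in a similar way in \cite{LP}.

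Section 2 contains three lemmas on nodal intervals. The inequality for $h_n$ is proved in Section 3, together with its Brunn--Minkowski, Pr\'ekopa and Santal\'o corollaries. Section 4 gives the Fisher information inequalities, whose extremals are Hermite and Gegenbauer weights. In Section 5 the recurrence coefficients and zeros of weights that are log-concave relative to the Gaussian are compared with the Hermite ones. The paper ends with conclusions and open problems.

\section{Some properties of the nodal intervals of a polynomial}

Throughout, $n\ge1$, $D=2n+1$ and $0<\lambda<1$. We write $\gamma(x)=e^{-x^2/2}$, so that $h_n(\gamma)=n!\sqrt{2\pi}$. Let $W$ be the set of $\bx\in\R^n$ with $x_1\le\dots\le x_n$. For $\bx\in W$ put $x_0=-\infty$, $x_{n+1}=+\infty$ and
\[
P_\bx(s)=\prod_{i=1}^n(s-x_i),\qquad C_j(\bx)=(x_j,x_{j+1}),\quad j=0,\ldots,n.
\]
For a weight $w$ we define
\[
Z(\bx;w)=\int P_\bx^2w\,ds,\qquad m_j(\bx;w)=\frac{1}{Z(\bx;w)}\int_{C_j(\bx)}P_\bx^2w\,ds.
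\]
The \emph{nodal masses} $m_j$ are continuous on $W$ and add up to one.

Recall \cite{SZE} that $h_n(w)=\min_W Z(\cdot\,;w)$. The minimum is attained at the zeros of $P_n$, which are real and simple. For these zeros orthogonality gives
\begin{equation}\label{orth}
\int\frac{\rho_n(x)}{x-x_j}\,dx=0,\qquad j=1,\ldots,n.
\end{equation}
All their nodal masses are positive. Indeed, $\rho_n/((x-x_j)(x-x_{j+1}))$ has integral zero and can be negative only on $C_j(\bx)$, and the two outer intervals are handled in the same way by Eq.~(\ref{orth}).

\begin{lemma}\label{split}
Let $w_0,w_1$ be weights and $\bz\in W$. There exist $\bx,\by\in W$ such that $z_i=(1-\lambda)x_i+\lambda y_i$ for all $i$, and
\begin{equation}\label{match}
m_j(\bx;w_0)=m_j(\by;w_1),\qquad j=0,\ldots,n.
\end{equation}
If $w_0$ and $w_1$ vanish on $(-\infty,0]$ and $z_1>0$, then Eq.~(\ref{match}) can also be achieved by positive nodes with $z_i=x_i^{1-\lambda}y_i^\lambda$.
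\end{lemma}

\begin{proof}
For $(t_0,t_1,\ldots,t_{n-1})\in[-R,R]\times[0,1]^{n-1}$ set $x_1=z_1+\lambda t_0$, $y_1=z_1-(1-\lambda)t_0$ and
\[
x_{j+1}-x_j=\frac{t_j(z_{j+1}-z_j)}{1-\lambda},\qquad
y_{j+1}-y_j=\frac{(1-t_j)(z_{j+1}-z_j)}{\lambda},\qquad 1\le j\le n-1.
\]
Then $\bx,\by\in W$ and $(1-\lambda)\bx+\lambda\by=\bz$. Consider the continuous functions $\Phi_j=m_j(\bx;w_0)-m_j(\by;w_1)$.

Let $1\le j\le n-1$. On the face $t_j=0$ the interval $C_j(\bx)$ is empty, so $\Phi_j\le0$. On the face $t_j=1$ the interval $C_j(\by)$ is empty, so $\Phi_j\ge0$.

When all the nodes tend to $+\infty$, or all tend to $-\infty$, the quotient $P_\bx^2(s)/P_\bx^2(0)$ tends to $1$ and is eventually dominated by $(1+|s|)^{2n}$. Hence, for any weight, $m_0\to1$ in the first case and $m_0\to0$ in the second. For large $R$ we therefore have $\Phi_0<0$ on the face $t_0=-R$ and $\Phi_0>0$ on the face $t_0=R$.

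By the Poincar\'e--Miranda theorem, these sign conditions force $\Phi_0,\ldots,\Phi_{n-1}$ to have a common zero in the box. There $\Phi_n=0$ as well, since $\sum_j\Phi_j=0$.

For the second statement apply the same parametrization to the logarithms of the nodes. When all the nodes tend to $0$, we have $P_\bx^2(s)\to s^{2n}$ and $m_0\to0$, so the argument is unchanged.
\end{proof}

Given $\bx\in W$ and a nondecreasing function $T$ that is finite at the nodes, put
\[
T_j(s)=\frac{T(s)-T(x_j)}{s-x_j},\qquad \dv T=T'+2\sum_{j=1}^nT_j,\qquad \Jac T=T'\prod_{j=1}^nT_j^2.
\]
The last two expressions are the sum and the product of the same $D$ nonnegative numbers, so
\begin{equation}\label{amgm}
\Jac T\le\left(\frac{\dv T}{D}\right)^{D}.
\end{equation}
The next two lemmas show that they behave like a Jacobian and a divergence.

\begin{lemma}\label{transport}
Let $u$ be a weight and $\bx\in W$. Suppose that $P_\bx^2u$ is continuous and that all the $m_j(\bx;u)$ are positive. Let $\omega$ be a continuous weight such that $\{\omega>0\}$ is an interval. Then there exist $\by\in W$ and a nondecreasing map $T:\R\to[-\infty,\infty]$, with $T(x_j)=y_j$, which carries the density $P_\bx^2u/Z(\bx;u)$ to $P_\by^2\omega/Z(\by;\omega)$. On $\Omega=\{P_\bx^2u>0\}$ this map is of class $C^1$ and
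\begin{equation}\label{MA}
\frac{u(s)}{Z(\bx;u)}=\frac{\omega(T(s))}{Z(\by;\omega)}\,\Jac T(s).
\end{equation}
If $T',T_1,\ldots,T_n$ all equal one constant $c$ a.e.\ on $\Omega$, then $u(s)$ is a.e.\ a constant multiple of $\omega(cs+b)$ for some $b$.
\end{lemma}

\begin{proof}
Let $F$ be the distribution function of $P_\bx^2u/Z(\bx;u)$, so that $0<F(x_1)<\dots<F(x_n)<1$. For a real polynomial $Q\neq0$ of degree at most $n$, let $G_Q$ be the distribution function of $Q^2\omega/\int Q^2\omega$. It is strictly increasing on $\{\omega>0\}$. Hence
\[
\Psi(Q)=\left(G_Q^{-1}(F(x_1)),\ldots,G_Q^{-1}(F(x_n))\right)\in W
\]
depends continuously on $Q$. Since $\Psi$ is unchanged when $Q$ is multiplied by a constant, its range is compact and lies in some set $W\cap[-R,R]^n$. By Brouwer's theorem, the map $\by\mapsto\Psi(P_\by)$ of this compact convex set has a fixed point $\by$.

The map $T=G_{P_\by}^{-1}\circ F$ carries the first density to the second, and $T(x_j)=y_j$. If $s\in\Omega$, then $F(s)$ differs from $0$, $1$ and every $F(x_j)$. So the second density is positive at $T(s)$, and $T$ is $C^1$ near $s$. Differentiating $G_{P_\by}(T(s))=F(s)$ and dividing by $P_\bx^2(s)$ gives Eq.~(\ref{MA}).

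Under the last hypothesis, $c>0$, $T(s)=cs+b$ on $\Omega$ and $y_j=cx_j+b$ for all $j$. Thus the two densities are affine images of each other and $P_\by(cs+b)=c^nP_\bx(s)$, which gives the claim.
\end{proof}

When $I(\rho_n)<\infty$ we always modify $w$ on a null set so that $\rho_n$ is continuous. Then $w$ is locally absolutely continuous on $\{\rho_n>0\}$, where we write $v=w'/w$ for its score.

\begin{lemma}\label{parts}
Let $w$ be a weight with $I(\rho_n)<\infty$, and let $\bx$ be the zeros of $P_n$. Then
\begin{eqnarray*}
&(a)&\qquad I(\rho_n)=\int v^2\rho_n\,dx,\\
&(b)&\qquad \int(\dv T)\,\rho_n\,dx\le-\int Tv\,\rho_n\,dx.
\end{eqnarray*}
Here $T:\R\to[-\infty,\infty]$ is any nondecreasing function that is finite at the zeros and has $\int T^2\rho_n\,dx<\infty$. For affine $T$ there is equality in (b).
\end{lemma}

\begin{proof}
Put $\phi=\sqrt{\rho_n}$, $\ell=P_n'/P_n=\sum_j(x-x_j)^{-1}$ and $g=\phi'-\ell\phi$. Each $\phi/(x-x_j)$ lies in $L^2$, because $P_n/(x-x_j)$ is a polynomial. So $g\in L^2$. Moreover, $2g=v\phi$ a.e.\ where $\phi>0$, and $g=0$ a.e.\ where $\phi=0$.

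Since $\phi(x_j)=0$ and $\phi'\in L^2$, the Cauchy--Schwarz inequality gives $\phi^2=o(|x-x_j|)$ near $x_j$. Hence $\ell\phi^2$ vanishes at both ends of each nodal interval, and integration by parts yields
\[
\int g^2dx=\int\phi'^2dx+\int(\ell'+\ell^2)\phi^2dx=\int\phi'^2dx+\frac1{h_n}\int P_n''P_nw\,dx.
\]
The last integral is zero by orthogonality, which proves (a).

Let $T^M$ be $T$ truncated at the levels $\pm M$. Being bounded and monotone, it satisfies
\[
\int (T^M)'\rho_n\,dx\le\int\rho_n\,dT^M=-\int T^M\rho_n'\,dx,
\]
with equality if $T$ is affine. Let $M\to\infty$, using monotone convergence on the left and the integrable majorant $2|T\phi\phi'|$ on the right. Since $\rho_n'=v\rho_n+2\ell\rho_n$, we obtain
\[
\int T'\rho_n\,dx+2\sum_{j=1}^n\int\frac{T(x)}{x-x_j}\,\rho_n\,dx\le-\int Tv\rho_n\,dx.
\]
By Eq.~(\ref{orth}), each numerator $T(x)$ may be replaced by $T(x)-T(x_j)$. This is (b).
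\end{proof}

\section{Brunn--Minkowski inequality for the norm of orthogonal polynomials}

For $a,b>0$ let $M_p(a,b)=((1-\lambda)a^p+\lambda b^p)^{1/p}$, with the limiting values $\min(a,b)$, $a^{1-\lambda}b^\lambda$ and $\max(a,b)$ at $p=-\infty$, $0$ and $\infty$. Put $M_p(a,b)=0$ if $ab=0$. Exponents such as $p/(1+Dp)$ are understood as limits at the ends of their range. We shall use three classical facts.

\begin{enumerate}
\item[(i)] H\"older's inequality: $M_p(a,b)M_q(c,d)\ge M_{pq/(p+q)}(ac,bd)$ when $p+q>0$.

\item[(ii)] The one-dimensional Borell--Brascamp--Lieb inequality \cite{BOR,BL,GAR}. Let $-1\le r\le\infty$, and let $f_0,f_1,f$ be nonnegative integrable functions with $f((1-\lambda)s+\lambda t)\ge M_r(f_0(s),f_1(t))$ for all $s,t$. Then $\int f\ge M_{r/(1+r)}(\int f_0,\int f_1)$.

\item[(iii)] Dubuc's theorem \cite{DUB}. If $r=0$, the integrals are positive and equality holds in (ii), then there are a log-concave function $F$ and numbers $b\in\R$, $c>0$ such that
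\begin{equation}\label{dubuc}
f_0(s)=F(s),\quad f_1(s+b)=cF(s),\quad f(s+\lambda b)=c^\lambda F(s)\quad\mbox{for a.e. } s.
\end{equation}
\end{enumerate}

\begin{theorem}\label{main}
Let $w_0$, $w_1$ and $w$ be weights, and $D=2n+1$.
\begin{enumerate}
\item[(a)] Let $-1/D\le p\le\infty$. If $w((1-\lambda)s+\lambda t)\ge M_p(w_0(s),w_1(t))$ for all real $s,t$, then
\begin{equation}\label{BBL}
h_n(w)\ge M_{p/(1+Dp)}\left(h_n(w_0),h_n(w_1)\right).
\end{equation}

\item[(b)] In the case $p=0$ of (a), equality holds if and only if $(w_0,w_1,w)$ has the form (\ref{dubuc}) with $F$ log-concave.

\item[(c)] If the three weights vanish on $(-\infty,0]$ and $w(s^{1-\lambda}t^\lambda)\ge w_0(s)^{1-\lambda}w_1(t)^\lambda$ for all $s,t>0$, then $h_n(w)\ge h_n(w_0)^{1-\lambda}h_n(w_1)^\lambda$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Remark.} The number $D$ cannot be lowered. For the characteristic function of an interval, $h_n$ is a constant times the length to the power $D$, so intervals of different lengths give equality at $p=\infty$.

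\begin{proof}
(a) Let $\bz$ be the zeros of the orthogonal polynomial of $w$, and take $\bx,\by$ from Lemma \ref{split}. Write $m_j$ for the common nodal masses, $Z_0=Z(\bx;w_0)$ and $Z_1=Z(\by;w_1)$.

Fix $j$, and let $s\in C_j(\bx)$, $t\in C_j(\by)$ and $u=(1-\lambda)s+\lambda t$. For every $i$, the numbers $s-x_i$ and $t-y_i$ have the same sign. Hence $u\in C_j(\bz)$ and
\begin{equation}\label{add}
|u-z_i|=(1-\lambda)|s-x_i|+\lambda|t-y_i|.
\end{equation}
The geometric mean of $n$ positive numbers is a concave function of them, so
\[
P_\bz^2(u)\ge M_{1/(2n)}\left(P_\bx^2(s),P_\by^2(t)\right).
\]
Since $p+1/(2n)>0$, fact (i) shows that the functions
\begin{equation}\label{cells}
f_0=P_\bx^2w_0\,\chi_{C_j(\bx)},\qquad f_1=P_\by^2w_1\,\chi_{C_j(\by)},\qquad f=P_\bz^2w\,\chi_{C_j(\bz)}
\end{equation}
satisfy the hypothesis of (ii) with $r=p/(1+2np)$. The condition $p\ge-1/D$ gives $r\ge-1$, and $r/(1+r)=p/(1+Dp)$. Therefore
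\begin{equation}\label{cellineq}
\int_{C_j(\bz)}P_\bz^2w\,ds\ge M_{p/(1+Dp)}(m_jZ_0,m_jZ_1)=m_j\,M_{p/(1+Dp)}(Z_0,Z_1).
\end{equation}
Summing over $j$, and using $Z_0\ge h_n(w_0)$ and $Z_1\ge h_n(w_1)$, we get Eq.~(\ref{BBL}).

(b) Weights of the form (\ref{dubuc}) give equality, because $h_n$ is translation invariant and $h_n(cw)=ch_n(w)$.

Conversely, equality in Eq.~(\ref{BBL}) forces equality in Eq.~(\ref{cellineq}) for every $j$. If $m_j=0$, the three functions (\ref{cells}) vanish a.e. If $m_j>0$, they have the form (\ref{dubuc}) with $c=Z_1/Z_0$ and some shift $b_j$. So for almost every $s$ with $f_0(s)>0$, and $t=s+b_j$, we have $f(u)=f_0(s)^{1-\lambda}f_1(t)^\lambda>0$. This requires each arithmetic mean in Eq.~(\ref{add}) to equal the corresponding geometric mean. Hence $s-x_i=t-y_i$, that is, $y_i-x_i=b_j$ for all $i$.

It follows that $b_j=b$ does not depend on $j$, and that $P_\bx(s)=P_\by(s+b)=P_\bz(s+\lambda b)$. Cancelling this factor, we find $w_1(s+b)=cw_0(s)$ and $w(s+\lambda b)=c^\lambda w_0(s)$ a.e. The weights themselves therefore give equality in (ii), and (iii) applies to them.

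(c) Use the second part of Lemma \ref{split}, and put $u=s^{1-\lambda}t^\lambda$. When $s-x_i$ and $t-y_i$ have the same sign, $u-z_i$ has that sign too, and H\"older's inequality gives
\[
|u-z_i|\ge|s-x_i|^{1-\lambda}|t-y_i|^\lambda.
\]
Thus the functions (\ref{cells}) satisfy $f(s^{1-\lambda}t^\lambda)\ge f_0(s)^{1-\lambda}f_1(t)^\lambda$. Apply (ii) with $r=0$ to $e^\tau f_0(e^\tau)$, $e^\tau f_1(e^\tau)$ and $e^\tau f(e^\tau)$, and sum over $j$ as before.
\end{proof}

\begin{corollary}\label{sets}
For a compact set $A\subset\R^d$ of positive volume, let $H_n(A)$ be the minimum of $\int_AP(s_1)^2\,ds_1\cdots ds_d$ over the monic polynomials $P$ of degree $n$. For any two such sets,
\[
H_n(A+B)^{1/(2n+d)}\ge H_n(A)^{1/(2n+d)}+H_n(B)^{1/(2n+d)}.
\]
\end{corollary}

\begin{corollary}\label{prekopa}
Let $w(x;\theta)$ be a family of weights, with $\theta$ in a convex set, which is jointly log-concave in $(x,\theta)$. Then $h_n(w(\cdot\,;\theta))$ is a log-concave function of $\theta$.
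\end{corollary}

\begin{corollary}\label{santalo}
If $w_0$ and $w_1$ are even weights with $w_0(s)w_1(t)\le e^{-st}$ for all $s,t$, then
\[
h_n(w_0)\,h_n(w_1)\le2\pi\,(n!)^2.
\]
Equality holds for $w_0=w_1=\gamma$.
\end{corollary}

\begin{proof}[Proof of the corollaries]
For Corollary \ref{sets}, take as weights the volumes of the sections $s_1=\mathrm{const}$ of $A$, $B$ and $(A+B)/2$, or their characteristic functions if $d=1$. By the classical Brunn--Minkowski inequality they satisfy the hypothesis of (a) with $\lambda=1/2$ and $p=1/(d-1)$. It remains to note that $p/(1+Dp)=1/(2n+d)$ and that $H_n$ is homogeneous of degree $2n+d$.

Corollary \ref{prekopa} is the case $p=0$ of (a).

For Corollary \ref{santalo}, write $n=2k+\epsilon$ with $\epsilon\in\{0,1\}$. An even weight has $h_n(w)=h_k(\tilde w)$, where $\tilde w(s)=s^{\epsilon-1/2}w(\sqrt s)$ for $s>0$ and $\tilde w=0$ otherwise. The hypothesis gives $\tilde\gamma(\sqrt{st})^2\ge\tilde w_0(s)\tilde w_1(t)$. Now apply (c) with $\lambda=1/2$ in degree $k$; for $k=0$, (c) is just (ii) in logarithmic variables.
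\end{proof}

Corollary \ref{sets} carries Hadwiger's inequality for moments of inertia to every degree. Corollary \ref{santalo} does the same for Ball's one-dimensional functional Santal\'o inequality \cite{BAL}, whose reduction to a half-line we have followed.

As an example of Corollary \ref{prekopa}, let $w$ be log-concave, and let $\Pi_n(a,b)$ be the probability that all the eigenvalues of the $n\times n$ unitary ensemble with weight $w$ lie in $[a,b]$. By Heine's formula, $\Pi_{n+1}/\Pi_n=h_n(w\chi_{[a,b]})/h_n(w)$. Hence this quotient is log-concave in $(a,b)$, for $a<b$ in the support of $w$.

\section{Fisher information inequalities and the Hermite and Gegenbauer polynomials}

Translating the weight translates $\rho_n$, so $I(\rho_n)$ is the parameter-based Fisher information of the family $w(x-\theta)$. If it is finite, then $\rho_n$ is bounded. As $\rho_n$ also has finite moments, the entropy
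\[
S_n(w)=S(\rho_n)+\int\rho_n\ln P_n^2\,dx=\ln h_n(w)-\int\rho_n\ln w\,dx
\]
is then finite. It increases by $D\ln c$ under a dilation by a factor $c$. We define the \emph{entropy power of degree $n$} as
\[
N_n(w)=\frac1e\left(\frac{e^{S_n(w)}}{n!\sqrt{2\pi}}\right)^{2/(2n+1)}.
\]
For $n=0$ this is the usual entropy power. By a Gaussian weight we mean $C\gamma(cx+b)$ with $C,c>0$.

\begin{theorem}\label{stam}
Every weight with $I(\rho_n)<\infty$ satisfies
\begin{eqnarray}
\sigma^2(\rho_n)\,I(\rho_n)&\ge&(2n+1)^2,\label{CR}\\
N_n(w)\,I(\rho_n)&\ge&2n+1.\label{ST}
\end{eqnarray}
Equality holds in Eq.~(\ref{ST}) if and only if $w$ is a.e.\ a Gaussian weight. It holds in Eq.~(\ref{CR}) if and only if $w$ is a.e.\ a Gaussian weight times a function that is constant on each nodal interval of $P_n$.
\end{theorem}

\begin{proof}
Let $b$ be the mean of $\rho_n$. Lemma \ref{parts} with $T(x)=x-b$ gives
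\[
D=-\int(x-b)v\rho_n\,dx\le\sigma(\rho_n)\,I(\rho_n)^{1/2},
\]
which is Eq.~(\ref{CR}). In the notation of that lemma, equality means that $2g=-c(x-b)\phi$ a.e.\ for some $c>0$. On each nodal interval this is the linear equation $2(\sqrt w)'=-c(x-b)\sqrt w$, whose solutions are the stated ones.

To prove Eq.~(\ref{ST}), apply Lemma \ref{transport} with $u=w$, $\omega=\gamma$ and $\bx$ the zeros of $P_n$. The number $K=\int T^2\rho_n\,dx$ is the second moment of the target density, so it is finite. Taking logarithms in Eq.~(\ref{MA}) and integrating against $\rho_n$, we find
\[
-S_n(w)=\int\rho_n\ln\Jac T\,dx-\frac K2-\ln Z(\by;\gamma).
\]
By Eq.~(\ref{amgm}) and Jensen's inequality, and then by Lemma \ref{parts} and the Cauchy--Schwarz inequality,
\begin{equation}\label{jensen}
\int\rho_n\ln\Jac T\,dx\le D\ln\left(\frac1D\int(\dv T)\rho_n\,dx\right)\le\frac D2\ln\frac{K\,I(\rho_n)}{D^2}.
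\end{equation}
Moreover, $D\ln(K/D)-K\le-D$ and $Z(\by;\gamma)\ge h_n(\gamma)$. Hence
\[
-S_n(w)\le\frac D2\ln\frac{I(\rho_n)}D-\frac D2-\ln\left(n!\sqrt{2\pi}\right),
\]
which is Eq.~(\ref{ST}).

Equality in the first step of Eq.~(\ref{jensen}) makes $T',T_1,\ldots,T_n$ equal to one constant a.e.\ on $\{\rho_n>0\}$. Then $w$ is Gaussian by Lemma \ref{transport}. Conversely, for $w=\gamma$ Lemma \ref{parts} gives $I(\rho_n)=\int x^2\rho_n\,dx=D$, whence $N_n=1$. The product $N_nI$ is unchanged by affine changes of variable and by constant factors in $w$.
\end{proof}

\noindent\textbf{Remark.} Eq.~(\ref{CR}) says that the wavefunction $P_n\sqrt{w/h_n}$ obeys $\Delta x\,\Delta p\ge(n+\frac12)\hbar$, whatever the weight.

For $n=0$, Eq.~(\ref{CR}) follows from Eq.~(\ref{ST}) and the maximum entropy inequality $N\le\sigma^2/D$. The latter holds for all densities on $\R^D$, but it fails in degree one. To see this, fix $a\ne0$ and let $w=\gamma/\int(s-a)_\pm\gamma(s)\,ds$ on the half-lines $\pm(x-a)>0$. Then $P_1=x-a$, and $w$ jumps at $a$. So there is equality in Eq.~(\ref{CR}) but not in Eq.~(\ref{ST}), and $N_1(w)>\sigma^2(\rho_1)/3$.

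\medskip

The Gegenbauer weights $\omega_k(x)=(1-x^2)_+^k$ become the extremals when the logarithm is replaced by a power, as in the R\'enyi entropy. The next result is the counterpart in degree $n$ of the inequalities of \cite{DD,LYZ}.

\begin{theorem}\label{gegen}
Let $k>1$. Let $w$ be a weight with $I(\rho_n)<\infty$, normalized by $h_n(w)=1$, and put
\[
J=\int v^2w^{1/k}\rho_n\,dx,\qquad A=\int P_n^2w^{1-1/k}\,dx.
\]
Then
\begin{equation}\label{GN}
J\,A^{1+2k/D}\ge D(D+2k)\left[\left(1+\frac D{2k}\right)^kh_n(\omega_k)\right]^{2/D}.
\end{equation}
Equality holds if and only if $w(x)$ is a.e.\ a multiple of $\omega_k(cx+b)$ for some $c>0$ and $b\in\R$.
\end{theorem}

\begin{proof}
We may assume $J<\infty$. By H\"older's inequality, $u=w^{1-1/k}$ is a weight. Apply Lemma \ref{transport} to $u$, $\omega=\omega_{k-1}$ and the zeros of $P_n$. Put
\[
B=Z(\by;\omega_{k-1}),\qquad H=Z(\by;\omega_k),\qquad r=\frac HB\in(0,1),\qquad \mu=\int(\dv T)\rho_n\,dx.
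\]
The target density has second moment $1-r$. So Lemma \ref{parts} and the Cauchy--Schwarz inequality give
\begin{equation}\label{GN1}
\mu^2\le J\int T^2P_n^2u\,dx=JA(1-r).
\end{equation}
On the other hand, Eq.~(\ref{MA}) says that $1-T^2=w^{1/k}\left(B/(A\Jac T)\right)^{1/(k-1)}$. Integrating this against $P_n^2u/A$, and using Eq.~(\ref{amgm}) and Jensen's inequality, we get
\begin{equation}\label{GN2}
r=\frac1A\left(\frac BA\right)^{\frac1{k-1}}\int(\Jac T)^{-\frac1{k-1}}\rho_n\,dx
\ge\frac1A\left(\frac BA\right)^{\frac1{k-1}}\left(\frac\mu D\right)^{-\frac D{k-1}}.
\end{equation}
Since $B=H/r$, Eqs.~(\ref{GN1}) and (\ref{GN2}) combine to give
\[
J^{D/2}A^{k+D/2}\ge\frac{D^DH}{r^k(1-r)^{D/2}}.
\]
Now $H\ge h_n(\omega_k)$, and the denominator is largest at $r=2k/(2k+D)$. This proves Eq.~(\ref{GN}).

Equality in Eq.~(\ref{GN2}) forces the stated form of $w$, by Lemma \ref{transport}. For the converse, by affine invariance it suffices to consider a multiple of $\omega_k$. Then we may take $\by=\bx$ and $T(x)=x$. We have $H=h_n(\omega_k)$ and $v=-2kx/(1-x^2)$, so Eqs.~(\ref{GN1}) and (\ref{GN2}) are equalities. Finally, Lemma \ref{parts}(b) reads $D=2k(B-H)/H$, which means that $r=2k/(2k+D)$.
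\end{proof}

\section{Recurrence coefficients and zeros for weights that are log-concave relative to the Gaussian}

We first bound a second parameter derivative of the kind that appears in Eq.~(\ref{DOYf}). For $n=0$ the result is the Brascamp--Lieb variance inequality \cite{BL}. We derive it from Theorem \ref{main} by the method of Bobkov and Ledoux \cite{BOB}.

\begin{theorem}\label{brascamp}
Let $w=e^{-V}$ on an open interval and $w=0$ outside it, where $V-\kappa x^2/2$ is convex for some $\kappa>0$. For every Lipschitz function $f$,
\begin{equation}\label{BLn}
\frac{\partial^2}{\partial\theta^2}\ln h_n\left(e^{\theta f}w\right)\Big|_{\theta=0}\le\int\frac{f'^2}{V''}\,\rho_n\,dx,
\end{equation}
the derivatives $f'$ and $V''$ being taken almost everywhere. In particular,
\begin{equation}\label{incr}
a_{n+1}^2-a_n^2\le\int\frac{\rho_n}{V''}\,dx\le\frac1\kappa,
\end{equation}
with equality for $w=e^{-\kappa x^2/2}$.
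\end{theorem}

\begin{proof}
Let $L$ be the Lipschitz constant of $f$. For $x$ in the interval, define the lower semicontinuous function
\[
G_\theta(x)=\frac12\sup_r\Big\{\theta\left[f(x+r)-f(x-r)\right]-\left[V(x+r)+V(x-r)-2V(x)\right]\Big\},
\]
where $x\pm r$ stay in the interval. The expression in braces is at most $2L|\theta r|-\kappa r^2$. Hence $0\le G_\theta\le\theta^2L^2/(2\kappa)$, and only $|r|\le2L|\theta|/\kappa$ matters. At almost every $x$, $f$ is differentiable and $V$ has a second order Taylor expansion. At such points $G_\theta/\theta^2\to f'^2/(2V'')$ as $\theta\to0$.

The weights $e^{\theta f}w$, $e^{-\theta f}w$ and $e^{G_\theta}w$ satisfy Eq.~(\ref{PLhyp}) with $\lambda=1/2$. Theorem \ref{main} and the minimum property of $h_n$ give
\[
\left[h_n(e^{\theta f}w)\,h_n(e^{-\theta f}w)\right]^{1/2}\le h_n(e^{G_\theta}w)\le h_n(w)\int e^{G_\theta}\rho_n\,dx.
\]
Now $h_n(e^{\theta f}w)=\Delta_{n+1}/\Delta_n$, where $\Delta_n$ is the $n\times n$ Hankel determinant of moments, so it is smooth in $\theta$. Comparing the terms of order $\theta^2$, by dominated convergence, yields Eq.~(\ref{BLn}).

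For $f(x)=x$, Jacobi's determinant identity gives the Toda equation $\partial_\theta^2\ln\Delta_n=\Delta_{n+1}\Delta_{n-1}/\Delta_n^2=a_n^2$. Eq.~(\ref{incr}) follows.
\end{proof}

The classical Brascamp--Lieb inequality, applied to Heine's integral, gives only the summed bound $a_n^2\le n/\kappa$.

Our last result is a counterpart of Caffarelli's contraction theorem \cite{CAF}. Markov's theorem \cite[\S6.12]{SZE} compares the positions of the zeros when the quotient of two weights is monotone. Their spacings are usually compared by Sturm's method (see \cite{SZE,JT}), which needs a differential equation. Here a second order condition on the quotient $w/\gamma$ is enough.

\begin{theorem}\label{zeros}
Let $n\ge2$. Let $x_1<\dots<x_n$ and $\xi_1<\dots<\xi_n$ be the zeros of the orthogonal polynomials of degree $n$ for the weights $w$ and $\gamma$, respectively.
\begin{enumerate}
\item[(a)] If $w/\gamma$ is log-concave, then $x_{j+1}-x_j\le\xi_{j+1}-\xi_j$ for $j=1,\ldots,n-1$.
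\item[(b)] If $w/\gamma$ is positive and log-convex on $\R$, then $x_{j+1}-x_j\ge\xi_{j+1}-\xi_j$ for $j=1,\ldots,n-1$.
\end{enumerate}
All these inequalities are strict unless $w$ is a multiple of a translate of $\gamma$.
\end{theorem}

\begin{proof}
Write $w=\gamma e^{-U}$ on the interior $(\alpha,\beta)$ of its support. Fix $j$ and put
\[
d_j=x_{j+1}-x_j,\qquad \Sigma_j(\bx)=\sum_{i\ne j,j+1}\frac{d_j^2}{(x_j-x_i)(x_{j+1}-x_i)}.
\]
Let $\Lambda_1,\ldots,\Lambda_n$ be the Christoffel numbers. We use the test polynomial
\[
R(x)=(x-c)\,L(x)^2\prod_{i\ne j,j+1}(x-x_i)^2.
\]
Here $x_j<c<x_{j+1}$, and $L$ has degree at most one and is positive at $x_j$ and $x_{j+1}$. We require that
\[
-\Lambda_jR(x_j)=\Lambda_{j+1}R(x_{j+1})=1.
\]
In case (a) we take $c$ to be the midpoint, and these conditions determine $L$. In case (b) we take $L$ constant, and they determine $c$ and $L$.

The polynomials $R$, $R'$ and $xR-L'^2P_n^2$ have degree at most $2n-1$. Gauss quadrature therefore gives
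\[
\int Rw\,dx=0,\qquad \int xRw\,dx=d_j+L'^2h_n,
\]
\[
\int R'w\,dx=\left[\frac{R'}R\right]_{x_j}^{x_{j+1}}
=\frac1{x_{j+1}-c}+\frac1{c-x_j}-\frac{2d_jL'^2}{L(x_j)L(x_{j+1})}-\frac{2\Sigma_j(\bx)}{d_j}.
\]
The first two terms on the right add up to at least $4/d_j$, with equality at the midpoint. So the number $E=\int(R'-xR)w\,dx$ satisfies
\[
d_jE\le4-d_j^2-2\Sigma_j(\bx)\ \mbox{ in case (a)},\qquad
d_jE\ge4-d_j^2-2\Sigma_j(\bx)\ \mbox{ in case (b)}.
\]

On the other hand, let $U'$ denote the right derivative. Integration by parts and $\int Rw\,dx=0$ give
\[
E=\lim_{a\downarrow\alpha,\ b\uparrow\beta}\left\{R(b)w(b)-R(a)w(a)+\int_a^bR(x)\left[U'(x)-U'(c)\right]w(x)\,dx\right\}.
\]
Note that $(x-c)R(x)\ge0$. In case (a), $U'$ is nondecreasing, so the boundary terms and the integrand are nonnegative and $E\ge0$. In case (b) the integrand is nonpositive. The boundary terms tend to zero along suitable sequences, because $Rw$ is integrable on $\R$, so $E\le0$. Thus, for every $j$,
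\begin{equation}\label{stieltjes}
d_j^2+2\Sigma_j(\bx)\le4\ \mbox{ in case (a)},\qquad d_j^2+2\Sigma_j(\bx)\ge4\ \mbox{ in case (b)}.
\end{equation}

Equality in Eq.~(\ref{stieltjes}) requires $E=0$ and $L'=0$. Then $U$ is affine and the boundary terms tend to zero. Since all the zeros of $R$ now lie in $(\alpha,\beta)$, this interval must be $\R$, and $w$ is a multiple of a translate of $\gamma$.

Both cases apply to $\gamma$ itself. With $\delta_j=\xi_{j+1}-\xi_j$ we therefore have
\[
\delta_j^2+2\Sigma_j(\boldsymbol\xi)=4,
\]
which is the difference form of Stieltjes' electrostatic equations.

In case (a), choose $j$ so that $t=d_j/\delta_j$ is largest. Then $|x_l-x_i|\le t|\xi_l-\xi_i|$ for all $i,l$, while $d_j=t\delta_j$. Hence $\Sigma_j(\bx)\ge\Sigma_j(\boldsymbol\xi)$, and Eq.~(\ref{stieltjes}) gives $d_j\le\delta_j$, that is, $t\le1$. In case (b), choose $j$ so that $t$ is smallest; the same argument gives $t\ge1$. In both cases $t\neq1$ when Eq.~(\ref{stieltjes}) is strict.
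\end{proof}

\section{Conclusions and open problems}

We have shown that, for arbitrary weight functions with finite moments on the line, the squared norm $h_n$ obeys the Borell--Brascamp--Lieb inequalities of dimension $2n+1$. Rakhmanov densities with finite location Fisher information obey sharp Cram\'er--Rao and Stam inequalities of that dimension. The Hermite values, which were known by explicit computation, thus become lower bounds for every weight. For weights that are log-concave relative to the Gaussian, the Hermite polynomials also have the largest increments $a_{n+1}^2-a_n^2$ and the largest gaps between zeros.

Several questions remain. First, we do not know whether Corollary \ref{santalo} holds for weights that are not even, after a suitable centring. Second, it would be interesting to find a flow of weights along which $S_n$ and $I(\rho_n)$ satisfy a de Bruijn identity, and an operation on weights for which $N_n$ satisfies an entropy power inequality. The remark after Theorem \ref{stam} shows that not every Euclidean statement survives.

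Third, our method uses nodal intervals whose masses vary continuously, so it covers neither discrete measures nor orthogonality in the plane. In the plane one may ask whether the squared area norm of the monic Bergman polynomial of degree $n$, raised to the power $1/(2n+2)$, is concave under Minkowski addition of convex domains. This would interpolate between the Brunn--Minkowski inequalities for area and for logarithmic capacity.

\end{document}
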